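# An Inverse Theorem for Exponential Sums Vanishing on Concurrent Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any $M+1$ pairwise non-parallel lines determine a bivariate exponential sum of order $M$, and regular polygons show that $M$ lines need not do so. We prove that, for concurrent lines, such polygons are the only obstruction in a polynomial range. Let $L$ be sufficiently large, and let a non-zero exponential sum of order $n\le L^{10/9}/\log L$ vanish on $L$ lines through the origin. Then, up to a linear change of variables, its coefficients form a linear combination of alternating polygons inscribed in circles. Moreover, all but fewer than $n/(2L)$ of the lines belong to one regular fan, that is, to a linear image of a full set of equiangular lines. Hence, for large $M$, any $L\ge M^{9/10}\log M$ concurrent lines determine all sums of order at most $M$, unless a regular fan of at most $M$ lines misses fewer than $M/L$ of them. For lines that need not be concurrent we settle the extremal case: for $M\geq7$, a set of $M$ pairwise non-parallel lines fails if and only if it is concurrent and its directions form a regular fan.

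*Key words and phrases:* Bivariate exponential sums, frequency projections, Rényi's theorem, discrete tomography, Cayley–Bacharach property

*2020 AMS Mathematics Subject Classification:* 94A20, 52C10, 14H50

## 1 Introduction

A signal with few frequencies is described by an exponential sum, which one would like to identify from as little data as possible. In two variables, an exponential sum of *order* $M$ has the form

$$f(x)=\sum_{j=1}^M c_j e^{i y_j\cdot x}\qquad\text{for } x\in\mathbb R^2, \tag{1}$$

with distinct frequency vectors $y_j\in\mathbb R^2$ and coefficients $c_j\in\mathbb C\setminus\{0\}$. Projection methods [15, 16] sample $f$ along lines, where univariate Prony methods apply. This raises the question of which sets of lines determine $f$.The classical answer goes back to Rényi [18] and Heppes [12]. Diederichs and Iske [6] proved it for complex coefficients, where projected frequencies may cancel: any $M+1$ pairwise non-parallel lines determine $f$ among all sums of order at most $M$. The alternate vertices of a regular $2M$-gon show that $M$ equiangular lines do not. It is left open in [6] whether the bound remains sharp for other sets of lines.

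Much more is known for special directions. For finite point sets, almost every choice of $O(\log M\log\log M)$ directions suffices [14], see also [13]. Recently, Alpers [1] showed that any $O(\sqrt M)$ rational directions suffice, also for complex weights, while [2] gives small ambiguous sets for suitable rational directions. For *arbitrary* directions, the best result known to us is due to Bianchi and Longinetti [5]. Call a set of $m$ directions a *regular fan* if an invertible linear map takes it to the directions with angles $\pi k/m$. Then $L$ directions that lie in no regular fan determine all sets of $L+h$ points, provided that $L>4h^2+11h$. This improves on Rényi's bound by about $\sqrt L/2$.

We describe *all* exponential sums of order at most $L^{10/9}/\log L$ that vanish on $L$ concurrent lines, for large $L$ and arbitrary directions (Theorem 2.2). For large $M$ and $L$, this has three consequences.

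- Any $L\ge M^{9/10}\log M$ concurrent lines determine all sums of order at most $M$, unless a regular fan with at most $M$ directions misses fewer than $M/L$ of them. The quantity $M/L$ is optimal up to a factor of two.
- Any $L$ directions that lie in no regular fan determine all sets of $2L-5$ points. For odd $L$ this is best possible, which gives the sharp form of the theorem of Bianchi and Longinetti.
- If $M+1$ is prime, then any $(M+1)^{9/10}\log(M+1)$ out of $M+1$ equiangular concurrent lines still determine all sums of order at most $M$.

These results concern exact data, and the thresholds for "large" are very large. We do not expect the exponent $10/9$ to be optimal, but it cannot be replaced by $2$. For lines without a common point we treat only the extremal case. There we answer the question from [6] for $M$ pairwise non-parallel lines and $M\ge7$ (Theorem 6.4).

The proof first covers the frequencies by a curve of low degree, then finds a group on its components, and finally removes all errors. This plan follows Green and Tao's work on ordinary lines [11]. The outline is as follows. Section 2 states the main theorem. Section 3 constructs the curve. Section 4 shows that its components are lines and conics, and Section 5 completes the proof. Section 6 contains the applications to sampling, and Section 7 gives examples on sharpness.

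Throughout, $\|w\|_0$ is the size of the support of a function $w$, and $a\wedge b=a_1b_2-a_2b_1$. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $L\to\infty$, uniformly in all other data.

## 2 Vanishing Projections and Regular Fans

A *weight function* is a finitely supported map $w:\mathbb R^2\to\mathbb C$. It defines the exponential sum $f_w(x)=\sum_y w(y)e^{iy\cdot x}$ of order $\|w\|_0$. A *direction* is a line through the origin, which we denote by any vector spanning it. We call $w$ a *ghost* for a set $U$ of directions if $w$ sums to zero along every line parallel to a member of $U$.

The sum $f_w$ vanishes on the line through $x_0$ perpendicular to $u$ if and only if $y\mapsto w(y)e^{iy\cdot x_0}$ is a ghost for $u$. So exponential sums vanishing on concurrent lines correspond to ghosts.

We say that $w$ *annihilates degree less than* $N$ if $\sum_y w(y)R(y)=0$ for all polynomials $R$ with $\deg R<N$. The following facts are known, see [6] for (a) and [3] for (b).

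**Lemma 2.1.** *Let $w\neq0$ be a weight function.*

*(a) If $w$ is a ghost for $L\ge2$ directions, then no line in one of these directions meets $\operatorname{supp}w$ in exactly one point. The convex hull of any finite non-empty set with this property has at least $2L$ vertices.*

*(b) If $w$ is a ghost for $L$ directions, then $w$ annihilates degree less than $L$.*

*(c) If $w$ annihilates degree less than $N$, then $\|w\|_0>N$.*

*Proof.* The first claim in (a) is clear. It implies that each of the $2L$ supporting lines in the given directions contains an edge of the hull.

For (b), we have $\sum_y w(y)(v\cdot y)^r=0$ whenever $v$ is perpendicular to one of the directions. For $r<L$, these powers span all forms of degree $r$.

For (c), note that on at most $N$ points every function is a polynomial of degree less than $N$. $\square$

We call a fan of $m$ directions *equiangular* if its angles form a coset of $\frac\pi m\mathbb Z$ modulo $\pi$. A fan *belongs to* an ellipse if a linear map that turns the ellipse into a circle makes the fan equiangular.

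Let $\mathcal R$ be an equiangular fan of $m$ directions, and fix a centre. The reflections in the $m$ lines through the centre that are perpendicular to the members of $\mathcal R$ generate a dihedral group of order $2m$. Take a point on none of these mirrors. Give its images under rotations the weight $+1$, and its images under reflections the weight $-1$. We call the result an *alternating polygon* for $\mathcal R$. It has $2m$ points on a circle, and it is a ghost for $\mathcal R$.

Our main result is the following converse.

**Theorem 2.2.** *There is an absolute constant $L_0$ with the following property. Let $w\ne0$ be a ghost for a set $U$ of $L\ge L_0$ directions, and assume*

$$n:=\|w\|_0\le L^{10/9}/\log L. \tag{2}$$

*Then, after an invertible linear change of coordinates, there are distinct circles $C_1,\dots,C_c$ and equiangular fans $\mathcal R_1,\dots,\mathcal R_c$ such that*

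$$w=w_1+\dots+w_c,$$

*where $w_\nu$ is a non-zero linear combination of alternating polygons for $\mathcal R_\nu$ inscribed in $C_\nu$. Moreover, for every $\nu$,*

$$|U\setminus\mathcal R_\nu|\le c-1<\frac n{2L},\qquad |\mathcal R_\nu|\le\frac n2,\qquad n\ge 2c\,(L-2c+2). \tag{3}$$

We will use the group law on conics. Let $G$ be the set of real points of an ellipse, a hyperbola or a parabola. In suitable affine coordinates, $G$ is $\{e^{i\theta}\}$, $\{(s,1/s)\}$ or $\{(s,s^2)\}$. This identifies $G$ with the circle group, with $\mathbb R^*$ or with $\mathbb R$. We write the group additively.

The direction of the chord through $a,b\in G$, or of the tangent if $a=b$, depends only on $a+b$. More precisely, there is a bijection $t$ from all directions, with at most two exceptions, onto $G$ such that

$$(a+\mathbb Ru)\cap G=\{a,\;t(u)-a\}\qquad\text{for } a\in G. \tag{4}$$

Here the left hand side refers to the line in the plane, and the right hand side to the group law. On the unit circle in $\mathbb C$ we have $t(u)=-u/\bar u$. Only for an ellipse does $G$ have finite subgroups of order greater than two. The preimages under $t$ of the cosets of finite subgroups are then the fans belonging to that ellipse.

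We also need a bound for the number of solutions of an equation in roots of unity.

**Theorem 2.3** (Beukers and Smyth [4]). *Let $F(X_1,X_2)\neq0$ be a complex Laurent polynomial whose Newton polygon has area $V$. If $F$ has more than $22V$ zeros whose coordinates are roots of unity, then $F$ has a factor $X_1^kX_2^l-\omega$, where $(k,l)\ne(0,0)$ and $\omega$ is a root of unity.*

**Lemma 2.4.** *(a) If two fans belonging to ellipses $E$ and $E'$ have more than $22$ common directions, then $E$ and $E'$ are homothetic.*

*(b) Let $V$ and $V'$ be the vertex sets of regular polygons inscribed in distinct circles. If more than $44$ pairs $(a,a')\in V\times V'$ satisfy $a-a'\in\mathbb Ru$, then the circles have the same radius, and the line through their centres has direction $u$.*

*Proof.* (a) Regard $t_E(u)$ as a complex number of modulus one. It is a Möbius function of the slope of $u$, with values $0$ and $\infty$ at the two complex asymptotic directions of $E$. Fix a common direction $u_0$, and let $X_1=t_E(u)/t_E(u_0)$ and $X_2=t_{E'}(u)/t_{E'}(u_0)$.

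Then $X_2=\varphi(X_1)$ for a Möbius map $\varphi$. This is an irreducible equation whose Newton polygon has area at most one, and every common direction gives a solution in roots of unity. By Theorem 2.3, $X^k\varphi(X)^l$ is constant for some $(k,l)\neq(0,0)$. So $\varphi$ permutes $\{0,\infty\}$. The ellipses therefore have the same asymptotic directions, and are homothetic.

(b) Let $u$ be vertical, and write $a=z+\alpha X_1$ and $a'=z'+\beta X_2$ in $\mathbb C$, with roots of unity $X_1,X_2$. The condition reads

$$2\operatorname{Re}(z-z')+\alpha X_1+\bar\alpha X_1^{-1}-\beta X_2-\bar\beta X_2^{-1}=0.$$

The Newton polygon has area two. By Theorem 2.3, the left hand side vanishes identically on a curve $(X_1,X_2)=(\omega_1s^l,\omega_2s^{-k})$, with coprime $k,l$ and roots of unity $\omega_1,\omega_2$. Comparing powers of $s$ gives $|k|=|l|=1$, $|\alpha|=|\beta|$ and $\operatorname{Re}(z-z')=0$. $\square$

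## 3 A Curve through the Frequency Vectors

In Sections 3–5, let $w$ and $U$ be as in Theorem 2.2, with $L$ large. We let

$$Y=\operatorname{supp}w,\qquad K=n/L,\qquad\text{so that}\quad 2\le K\le L^{1/9}/\log L.$$

Let $Q\in\mathbb C[x_1,x_2]$ be a non-zero polynomial of least degree $D$ that vanishes on $Y$, and let $C\subset\mathbb C^2$ be its zero set. By minimality $Q$ is square-free, so $C$ has at most $D^2$ singular points.

By Lemma 2.1(b), the set $Y$ has the Cayley–Bacharach property. Small sets with this property are known to lie on curves of low degree, cf. [9]. We give a short proof of the version that we need.

**Lemma 3.1.** *Every irreducible component of $C$ is defined over $\mathbb R$. A component of degree $\delta$ contains at least $\delta L/2$ points of $Y$ that lie on no other component. In particular, $D\le2K$.*

*Proof.* No non-zero polynomial of degree less than $D$ vanishes on $Y$. Hence $D(D+1)/2\le n$, and so $D\le L/3$.

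Let $Q_0$ be an irreducible factor of $Q$ of degree $\delta$. The weight function $w'=w\cdot Q/Q_0$ is non-zero by the minimality of $D$. Its support $Z$ consists of the points of $Y$ that lie on no other component. By Lemma 2.1(b), $w'$ annihilates degree less than $L-D+\delta$.

Let $e=L-D+1$, and suppose that a polynomial $R$ of degree at most $e$ vanishes on $Z$ and is not divisible by $Q_0$. A complete intersection of two plane projective curves of degrees $a$ and $b$ imposes independent conditions on forms of degree $a+b-2$, and so do its subsets, see [7]. Hence every function on $Z$ is a polynomial of degree at most $\delta+e-2=L-D+\delta-1$. This forces $w'=0$, a contradiction.

So evaluation on $Z$ is injective on the polynomials of degree at most $e$ modulo $Q_0$, and

$$|Z|\ge\binom{e+2}2-\binom{e-\delta+2}2\ge\delta\Big(e-\frac\delta2\Big)\ge\frac{\delta L}2.$$

As $|Z|>\delta^2$ and $Z$ is real, Bézout's theorem shows that $Q_0$ is proportional to its complex conjugate. Summing over all components gives $n\ge DL/2$. $\square$

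## 4 Counting Chords in the Given Directions

We show that the chords in the directions $U$ force every component of $C$ to be a line or a conic. This is a statement of Elekes–Szabó type [8]. For curves of bounded degree, results of this kind are proved in [17]. In our case the degree grows like a power of $L$, so we give a direct count. Its subdivision into blocks is as in [19].

Fix a component $C_0=\{Q_0=0\}$ of degree $\delta\ge2$. We call $p\in Y$ *admissible* if $p$ is a smooth point of $C$ and, in the case $\delta=2$, does not lie on $C_0$.

For admissible $p$, choose a tangent vector $e_p\neq0$ of $C$ at $p$. With $\tilde p=(p,1)$, and with $\tilde Q_0$ the homogenization of $Q_0$, let

$$E_p(q)=e_p\wedge(q-p),\qquad N_p(q)=\tilde p\cdot\nabla\tilde Q_0(\tilde q).$$

These are polynomials in $q$ of degree $1$ and at most $\delta-1$, respectively. By Euler's identity,

$$N_p(q)=(p-q)\cdot\nabla Q_0(q)\qquad\text{for } q\in C_0.$$

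We note that

$$z\cdot\nabla\tilde Q_0\not\equiv0\ \text{ on } C_0\qquad\text{for every } z\in\mathbb C^3\setminus\{0\}. \tag{5}$$

Otherwise this form of degree $\delta-1$ would vanish identically. Then $\tilde Q_0$ would be a polynomial in two linear forms, and hence reducible.

So $N_p/E_p$ is a non-zero rational function on $C_0$. We write $p\sim p'$ if $N_p/E_p$ and $N_{p'}/E_{p'}$ are proportional.

**Lemma 4.1.** *Every equivalence class contains at most $D$ admissible points.*

*Proof.* Suppose that $p_1\sim p_2\sim p_3$ are not collinear. Then $\tilde p_1,\tilde p_2,\tilde p_3$ form a basis of $\mathbb C^3$. Hence there are a $3\times3$ matrix $A$ and a non-zero rational function $\psi$, proportional to $N_{p_1}/E_{p_1}$, such that

$$\nabla\tilde Q_0(\tilde q)=\psi(q)\,A\tilde q\qquad\text{on } C_0.$$

Euler's identity gives $\tilde q^{\,T}A\tilde q=0$ on $C_0$. By (5), $A$ is invertible, so it is not skew-symmetric. Therefore $C_0$ is a conic, and $\nabla\tilde Q_0(\tilde q)=S\tilde q$ with an invertible matrix $S$.

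All but finitely many points of the conic now give eigenvectors of $S^{-1}A$. So this matrix is scalar, and $\psi$ is constant. The affine functions $N_{p_1}$ and $E_{p_1}$ are thus proportional. Evaluating at $p_1$ gives $2Q_0(p_1)=0$, so $p_1$ is not admissible.

Hence every class lies on a line. Suppose that this line is a component of $C$ and contains two points $p\sim p'$. Then $E_p$ and $E_{p'}$ are proportional. So are $N_p$ and $N_{p'}$, contrary to (5). Any other line meets $C$ in at most $D$ points. $\square$

For $q\in Y\cap C_0$, let $\lambda(q)$ be the number of directions $u\in U$ for which the line $q+\mathbb Ru$ contains an admissible point other than $q$.

**Lemma 4.2.** *We have*

$$\sum_{q\in Y\cap C_0}\lambda(q)^2=O\big(K^2\delta^2L^{8/3}\big).$$

*Proof.* For each $q$ and each direction counted by $\lambda(q)$, choose one admissible point on the corresponding line, other than $q$. Let $I$ be the number of triples $(q,p,p')$ in which $p\not\sim p'$ are both chosen for $q$. By Lemma 4.1,

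$$I\ge\sum_q\lambda(q)(\lambda(q)-D).$$

Since $D\sum_q\lambda(q)\le DnL\le2K^2L^2$, it suffices to bound $I$.

*Subdivision.* Let $B=\lceil\delta L^{1/3}\rceil$. Using $\lceil L/B\rceil$ separating directions outside $U$, split $U$ into blocks of at most $B$ consecutive directions.

The real part of $C_0$ is a disjoint union of $O(\delta^3)$ points and open arcs. To see this, choose coordinates in which $Q_0$ is monic in $x_2$, and cut at the at most $\delta(\delta-1)$ zeros of its discriminant.

Fix $p\not\sim p'$. Remove from these sets all points on the lines through $p$ or $p'$ in a separating direction. What remains consists of $O(\delta^3+\delta L/B)$ connected *pieces*. Every $q$ that forms a triple with $(p,p')$ lies in a piece. For all such $q$ in one piece, the directions of $q-p$ belong to one block, and so do the directions of $q-p'$.

*Transversality.* For distinct directions $u,u'$ and $p,p'\in\mathbb C^2$, let $P_{u,u'}(p,p')$ be the intersection point of $p+\mathbb Cu$ and $p'+\mathbb Cu'$. It depends linearly on $(p,p')$, so

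$$F_{u,u'}=Q_0\circ P_{u,u'}$$

is a polynomial of degree at most $\delta$ on $\mathbb C^4$.

For a triple $(q,p,p')$, take $u=q-p$ and $u'=q-p'$. Then $F_{u,u'}(p,p')=0$. The derivative of $P_{u,u'}$ along $(e_p,0)$ is $\frac{e_p\wedge u}{u'\wedge u}\,u'$, and symmetrically along $(0,e_{p'})$. So the derivatives of $F_{u,u'}$ along these two vectors form the vector $\tau(q)/(u\wedge u')$, where

$$\tau(q)=\big(E_p(q)N_{p'}(q),\,-E_{p'}(q)N_p(q)\big).$$

The two entries of $\tau$ have degree at most $\delta$. They are linearly independent on $C_0$, because $p\not\sim p'$. By Bézout's theorem, $\tau(q)$ lies in a given one-dimensional subspace for at most $\delta^2$ points $q\in C_0$.

Suppose that a piece contains $g$ points $q$ that form a triple with $(p,p')$. Call an ordered pair $(q_1,q_2)$ of them *transversal* if $\tau(q_1)$ and $\tau(q_2)$ are linearly independent. If $g\ge\delta^2$, there are at least $(g-\delta^2)^2$ transversal pairs. In all cases there are at least $\delta^2(g-2\delta^2)$.

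Summing over all pieces and all $(p,p')$, the number $J$ of transversal pairs satisfies

$$J\ge\delta^2\Big(I-O\big(n^2\delta^2(\delta^3+\delta L/B)\big)\Big). \tag{6}$$

*Upper bound.* A transversal pair gives four directions $u_1,u_1',u_2,u_2'\in U$. Here $u_1,u_2$ lie in one block, and $u_1',u_2'$ lie in one block. There are at most $L^2B^2$ such quadruples.

Given the quadruple, $(p,p')$ is a solution of

$$Q(p)=Q(p')=F_{u_1,u_1'}(p,p')=F_{u_2,u_2'}(p,p')=0.$$

The Jacobian is non-singular there, since $p$ and $p'$ are smooth points of $C$ and the pair is transversal. By Bézout's inequality there are at most $D^2\delta^2$ such solutions. Each of them determines $q_1$ and $q_2$. Hence $J\le L^2B^2D^2\delta^2$, and (6) yields

$$I\le L^2B^2D^2+O\big(n^2\delta^2(\delta^3+\delta L/B)\big).$$

As $\delta\le D\le2K$ and $\delta^3\le L^{2/3}$, both terms are $O(K^2\delta^2L^{8/3})$. $\square$

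**Corollary 4.3.** *Every component of $C$ is a line or a conic. For a conic $C_0$,*

$$\sum_{q\in Y\cap C_0}\lambda(q)=O\big(L^2(\log L)^{-3/2}\big). \tag{7}$$

*Proof.* Let $\delta\ge3$. By Lemma 2.1(a), every $q\in Y\cap C_0$ is aligned with another point of $Y$ in each direction of $U$. At most $D^2$ points of $Y$ are not admissible, so $\lambda(q)\ge L-D^2\ge L/2$.

Lemmas 3.1 and 4.2 now give $\delta L^3=O(K^2\delta^2L^{8/3})$. Hence $L^{1/3}=O(K^3)$, which contradicts (2) for large $L$.

For $\delta=2$, the Cauchy–Schwarz inequality bounds the sum in (7) by $O(n^{1/2}KL^{4/3})=O(K^{3/2}L^{11/6})$. Now use (2). $\square$

## 5 Weights on the Conics

By (7), the weights on a conic almost cancel among themselves. To turn this into an exact symmetry, we use the standard growth estimate for balls in Cayley graphs.

**Lemma 5.1.** *Let $G$ be an abelian group. Let $S=-S$ be a finite subset containing $0$, and let $H$ be the subgroup it generates. Let $0<\Delta<|S|/12$, and let $g:G\to\mathbb C$ be finitely supported, with*

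$$\|g\|_0\ge\Delta\qquad\text{and}\qquad\|g-g(\cdot+s)\|_0\le\Delta\quad\text{for all } s\in S.$$

*Then $|H|\le2\|g\|_0$, and $\|g-g(\cdot+h)\|_0\le3\Delta|H|/|S|$ for all $h\in H$.*

*Proof.* Write $rS$ for the $r$-fold sum $S+\dots+S$. Suppose that some element has word length exactly $r$ with respect to $S$, and let $0=x_0,\dots,x_r$ be a shortest path to it. The sets $x_{3i}+S$ with $3i<r$ are disjoint subsets of $rS$. Hence

$$|rS|\ge r|S|/3. \tag{8}$$

Let $A=\operatorname{supp}g$, $N=|A|$ and $r=\lfloor N/\Delta\rfloor\ge N/(2\Delta)$. For $h\in rS$, the triangle inequality gives $\|g-g(\cdot+h)\|_0\le N$. So $|A\cap(A-h)|\ge N/2$. Since $\sum_{h\in G}|A\cap(A-h)|=N^2$, we get $|rS|\le2N$.

But $r|S|/3>2N$. So by (8), no element has word length $r$. It follows that $H=rS$ and $|H|\le2N$. By (8) again, all word lengths in $H$ are at most $3|H|/|S|$, which gives the second claim. $\square$

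**Lemma 5.2.** *Let $C_0$ be a conic component of $C$. Then $C_0$ is an ellipse. There is a non-zero weight function $w_0$ on $C_0$ that agrees with $w$ at all points of $C_0$ lying on no other component, and that is a ghost for all but $o(L/\log L)$ directions of $U$.*

*Proof.* Let $G$ be the group of real points of $C_0$. Let $g:G\to\mathbb C$ equal $w$ at the points lying on no other component, and zero elsewhere. By Lemma 3.1, $\|g\|_0\ge L$.

The translations $a\mapsto s+a$ and the reflections $a\mapsto s-a$ of $G$ form a group. It acts on functions by

$$(\gamma g)(a)=\pm g(\gamma^{-1}a),$$

with the minus sign for reflections. Let $d(\gamma)=\|g-\gamma g\|_0$, so that $d(\gamma\gamma')\le d(\gamma)+d(\gamma')$. Let $\rho_u$ be the reflection $a\mapsto t(u)-a$. By (4), a weight function on $G$ is a ghost for $u$ if and only if it is fixed by $\rho_u$.

*Step 1: Most reflections almost fix $g$.* Let $u\in U$, and suppose that $g(a)+g(t(u)-a)\ne0$. Then $g$ has a non-zero sum along the line $a+\mathbb Ru$, whereas $w$ has sum zero. So this line contains a point $q\in\operatorname{supp}g$, and also a point of $Y$ that is admissible or singular on $C$. Each line accounts for at most two values of $a$. By (7),

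$$\sum_u d(\rho_u)\le2\sum_q\lambda(q)+2D^2L=O\big(L^2(\log L)^{-3/2}\big),$$

where $u$ runs through the directions of $U$ for which $t(u)$ is defined.

Let $\Delta=L(\log L)^{-1/4}$, and let $U_0$ be the set of these $u$ with $d(\rho_u)\le\Delta/2$. Then

$$|U\setminus U_0|=O\big(L(\log L)^{-5/4}\big)=o(L/\log L).$$

*Step 2: They generate a finite group.* Let $S=\{t(u)-t(u'):u,u'\in U_0\}$. Translation by an element of $S$ has the form $\rho_u\rho_{u'}$, and $|S|\ge L/2>12\Delta$. By Lemma 5.1, $S$ generates a finite group $H$, of order $m\ge L/2$. In particular, $C_0$ is an ellipse.

The reflections $\rho_u$ with $u\in U_0$ generate a dihedral group $\Gamma$ of order $2m$. Lemma 5.1 also gives

$$d(\gamma)\le 6\Delta m/L+\Delta/2\le7\Delta m/L\qquad\text{for all }\gamma\in\Gamma.$$

*Step 3: Majority vote.* Let $w_0(a)$ be the value that $(\gamma g)(a)$ takes for more than half of all $\gamma\in\Gamma$. If there is no such value, let $w_0(a)=0$. Then $w_0$ is finitely supported and fixed by $\Gamma$, so it is a ghost for $U_0$.

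If $w_0(a)\neq g(a)$, then $(\gamma g)(a)\ne g(a)$ for at least half of all $\gamma$. Averaging over $\Gamma$ gives

$$\|g-w_0\|_0\le14\Delta m/L<m/2.$$

Now $g-w_0$ changes under translation by $s\in S$ at the same points as $g$ does. If $\|g-w_0\|_0\ge\Delta$, then Lemma 5.1 would give $m\le2\|g-w_0\|_0<m$. Hence

$$\|g-w_0\|_0<\Delta,$$

and in particular $w_0\neq0$.

*Step 4: Removing the error.* The function $w-w_0$ is supported on $C$ and is a ghost for $U_0$. By Lemma 2.1(b), the product $(w-w_0)\cdot Q/Q_0$ annihilates degree less than $|U_0|-D$. Its support is contained in that of $g-w_0$, and so has fewer than $\Delta<|U_0|-D$ points. By Lemma 2.1(c) the product is zero. Thus $w=w_0$ at all points of $C_0$ where $Q/Q_0\ne0$. $\square$

*Proof of Theorem 2.2.* If all components of $C$ were lines, the convex hull of $Y$ would have at most $2D<2L$ vertices, contrary to Lemma 2.1(a). So $C$ has conic components $C_1,\dots,C_c$, with $1\le c\le K$. Let $w_1,\dots,w_c$ be given by Lemma 5.2.

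Let $\mathcal R_\nu$ be the set of *all* directions for which $w_\nu$ is a ghost. The translations of the group $C_\nu$ that fix $w_\nu$ form a finite subgroup $H_\nu$, and $t(\mathcal R_\nu)$ is a coset of it. So $\mathcal R_\nu$ is a fan belonging to $C_\nu$, with $m_\nu=|H_\nu|$ directions, and

$$|U\setminus\mathcal R_\nu|=o(L/\log L). \tag{9}$$

By (9) and Lemma 2.4(a), all $C_\nu$ are homothetic. We change coordinates so that they are circles, and then all $\mathcal R_\nu$ are equiangular.

The function $w_\nu$ changes sign under each reflection $\rho_u$ with $u\in\mathcal R_\nu$. So it vanishes on the mirrors and is a linear combination of alternating polygons for $\mathcal R_\nu$. In particular,

$$2m_\nu\le\|w_\nu\|_0\le n+D^2\le L^2.$$

*The decomposition.* Start with $\mathcal R_1$. As long as some $\mathcal R_\nu$ does not contain the current fan, intersect with it. Since these fans are cosets of finite groups, each step at least halves the size. So there are $O(\log L)$ steps, and by (9) they remove only $o(L)$ directions of $U$. Hence all $\mathcal R_\nu$ have at least $L/2$ directions of $U$ in common.

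The function $w-\sum_\nu w_\nu$ is a ghost for these directions. By Lemma 5.2, it is supported on the line components and the singular points of $C$. The convex hull of its support therefore has at most $2D+D^2<L$ vertices. By Lemma 2.1(a) it is zero, and so $w=\sum_\nu w_\nu$.

Two circles share at most two points. So all but at most $2(c-1)$ points of $\operatorname{supp}w_\nu$ lie on no other circle and belong to $Y$. This gives

$$n\ge\sum_\nu\big(\|w_\nu\|_0-2(c-1)\big)\ge\sum_\nu\big(2m_\nu-2(c-1)\big). \tag{10}$$

In particular, $\sum_\nu\|w_\nu\|_0\le2n$. Since $m_\nu\ge L/2$, the supports of all $w_\nu$ together split into at most $4K$ regular polygons, namely cosets of the groups $H_\nu$.

*The exceptional directions.* Let $u\in U\setminus\mathcal R_\nu$. The function $a\mapsto w_\nu(a)+w_\nu(t(u)-a)$ on $C_\nu$ is non-zero and $H_\nu$-periodic. So it is non-zero at all vertices of a regular $m_\nu$-gon $V$.

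For each $a\in V$, the sum of $w_\nu$ along $a+\mathbb Ru$ is non-zero, while that of $w$ is zero. Hence this line meets the support of some $w_\mu$ with $\mu\ne\nu$. One of the at most $4K$ polygons is met for at least $L/(8K)>44$ points $a$. By Lemma 2.4(b), $u$ is the direction of the line joining the centres of $C_\nu$ and $C_\mu$. Therefore $|U\setminus\mathcal R_\nu|\le c-1$.

It follows that $m_\nu\ge L-c+1$, and (10) gives $n\ge2c(L-2c+2)$. Hence

$$c\le\frac n{2L}+\frac{2c^2}L<\frac n{2L}+1.$$

Finally, $2m_\nu\le n$ follows from (10). This is immediate for $c=1$. For $c\ge2$, every term of the last sum in (10) exceeds $2(c-1)$. $\square$

## 6 Sampling along Lines

We say that a set of lines *determines* the sums of order at most $M$ if any two such sums that agree on the lines are equal. If all frequencies have norm less than $\pi$, then $2M$ samples at unit distance on each line already determine these restrictions. Note that a rotation by $\pi/2$ maps regular fans to regular fans. So we may pass freely between the directions of the sampling lines and their perpendiculars.

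**Corollary 6.1.** *Let $M$ be sufficiently large, and consider $L\ge M^{9/10}\log M$ distinct lines through a common point. Assume that every regular fan with at most $M$ directions misses at least $M/L$ of their directions. Then these lines determine the sums of order at most $M$.*

*Proof.* Two different sums that agree on the lines give a non-zero ghost with $n\le2M$ points. For large $M$ we have $2M\le L^{10/9}/\log L$. By Theorem 2.2, a regular fan with at most $M$ directions misses fewer than $M/L$ of the directions. $\square$

For $L=M+1$ the assumption always holds. So Corollary 6.1 contains the concurrent case of [6, Theorem 2.3] for large $M$.

**Corollary 6.2.** *Let $L$ be sufficiently large, and let $U$ be a set of $L$ directions that is contained in no regular fan. Then every non-zero ghost for $U$ has at least $4L-8$ points. In particular, $L$ concurrent lines with these directions determine the sums of order at most $2L-5$. Two different finite sets with equal projections along $U$ have at least $2L-4$ points each.*

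*Proof.* A ghost with fewer than $4L-8$ points satisfies (2). As $U\not\subset\mathcal R_1$, the bounds (3) give $2\le c\le L/4$. In this range $2c(L-2c+2)\ge4L-8$, a contradiction. For sets, apply the bound to the difference of their indicator functions. $\square$

**Corollary 6.3.** *Let $m$ be a sufficiently large prime. Any $L\ge m^{9/10}\log m$ concurrent lines whose directions are taken from an equiangular fan of $m$ directions determine the sums of order at most $m-1$.*

*Proof.* Otherwise, by Corollary 6.1, a regular fan with fewer than $m$ directions contains more than $22$ of the given directions. By Lemma 2.4(a) it is equiangular. Its intersection with the given fan is then a coset whose size divides $m$ and lies strictly between $1$ and $m$. This is impossible. $\square$

We now drop the assumption that the lines are concurrent, and consider the extremal case $L=M$. For lines through the origin, the restriction on the directions in the next theorem is essentially contained in [5], see also [10]. We add that the lines must have a common point.

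**Theorem 6.4.** *Let $M=5$ or $M\ge7$. A set of $M$ pairwise non-parallel lines fails to determine the sums of order at most $M$ if and only if the lines are concurrent and their directions form a regular fan.*

*Proof.* If the lines pass through $x_0$ and their directions form a regular fan, take a linear image of an alternating polygon and multiply its weights by $e^{-iy\cdot x_0}$. This gives a sum of order $2M$ vanishing on the lines. It is the difference of two sums of order $M$.

Conversely, let $f_w\neq0$ vanish on the lines, with $\|w\|_0\le2M$. No line perpendicular to a sampling line meets $\operatorname{supp}w$ in exactly one point. By Lemma 2.1(a), the support consists of the vertices $p_a$, $a\in\mathbb Z/2M\mathbb Z$, of a convex $2M$-gon, labelled cyclically. Each of its edges is perpendicular to a sampling line.

Sweep the polygon by parallels to the edge $p_ap_{a+1}$. Each parallel contains two vertices or none, so the vertices are met in the pairs $p_{a-i},p_{a+1+i}$. Hence, for odd $a+b$, the direction of the chord $p_ap_b$ depends only on $a+b$.

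The hexagon $p_{a+1}p_{a+4}p_{a+5}p_{a+2}p_{a+3}p_{a+6}$ therefore has parallel opposite sides. By the converse of Pascal's theorem, any six consecutive vertices lie on a conic. As five of them determine it, all vertices lie on one conic.

In its group law, $p_{a+2}+p_b=p_a+p_{b+2}$ for odd $a+b$. So $p_{a+2}-p_a$ is a constant of order $M$, and the conic is an ellipse. After a linear change of coordinates, and up to a translation, the support consists of the points

$$P_k=e^{i(\theta+2\pi k/M)},\qquad P'_l=e^{i(-\theta+2\pi l/M)},\qquad k,l\in\mathbb Z.$$

With $u_j=ie^{i\pi j/M}$, we have

$$P_k-P'_l=2\sin\big(\theta+\pi(k-l)/M\big)\,u_{k+l}.$$

So the directions form a regular fan. The sampling lines are $\{x:x\cdot u_j=b_j\}$ for $j\in\mathbb Z$, where $b_{j+M}=-b_j$. Since $f_w$ vanishes on them,

$$\frac{w(P'_l)}{w(P_k)}=-\exp\Big(2i\,b_{k+l}\sin\big(\theta+\pi(k-l)/M\big)\Big).$$

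Multiply these equations for $(k,l)$ and $(k+1,l+1)$, and divide by those for $(k+1,l)$ and $(k,l+1)$. With $j=k+l$ and $\beta_j=b_j+b_{j+2}-2\cos(\pi/M)\,b_{j+1}$, we obtain

$$x_k:=\frac{\beta_j}\pi\sin\big(\theta+\pi(2k-j)/M\big)\in\mathbb Z\qquad\text{for all } k.$$

These integers satisfy $x_{k+1}+x_{k-1}=2\cos(2\pi/M)\,x_k$. If $\beta_j\ne0$, they are not all zero, and so $\cos(2\pi/M)$ is rational. This happens only for $M\in\{1,2,3,4,6\}$.

Hence $\beta_j=0$ for all $j$. The real solutions of this recurrence are the sequences $b_j=x_0\cdot u_j$ with $x_0\in\mathbb R^2$. So all lines pass through one point $x_0$. $\square$

## 7 Examples

We close with two examples that show the limits of our results.

First, let $m>22$ be even and $L=m+1$. Let $\theta/\pi$ be irrational, let $V=\{e^{i(\theta+2\pi k/m)}:k\in\mathbb Z\}$, and let $w_1=\mathbf 1_V-\mathbf 1_{\bar V}$. This is an alternating polygon for a fan $\mathcal R$ of $m$ directions, all of whose angles are rational multiples of $\pi$.

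Take adjacent vertices $z,z'$ of $V$, let $v=z'-z$, and put

$$w=w_1-w_1(\cdot-v).$$

Then $w$ is a ghost for $\mathcal R\cup\{v\}$. The two circles meet exactly in $z'$ and $-z$, and at both points the weights cancel. So $w$ takes the values $\pm1$ on exactly $4m-4=4L-8$ points.

By Lemma 2.4(a), a regular fan containing $\mathcal R$ is equiangular. It cannot contain $v$, whose angle is an irrational multiple of $\pi$. Hence Corollary 6.2 is sharp for all large odd $L$, also for point sets.

Second, let $\mathcal R$ and $\mathcal R'$ be equiangular fans with $m>22$ and $\kappa\le m$ directions, rotated against each other by an irrational multiple of $\pi$. Let $L=m+\kappa$. By Lemma 2.4(a), every regular fan misses at least $\min\{\kappa,m-22\}$ of these $L$ directions. The convolution of an alternating polygon for $\mathcal R$ with one for $\mathcal R'$ is a non-zero ghost for all of them, with at most $4m\kappa$ points.

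For $\kappa\le m^{1/10}$ and $M=2m\kappa$ we have $\kappa>M/(2L)$, and $L\ge M^{9/10}\log M$ if $m$ is large. So $M/L$ cannot be replaced by $M/(2L)$ in Corollary 6.1.

For $\kappa=m$ we obtain a ghost with at most $L^2$ points, although every regular fan misses at least $L/2-22$ of the directions. So Theorem 2.2 fails if the right hand side of (2) is replaced by $L^2$. We do not know whether it holds up to a small constant multiple of $L^2$, nor whether it has an analogue for lines without a common point.
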